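# How Much of the Belief Space Must a POMDP Planner Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially observable Markov decision process (POMDP) can be solved approximately in time polynomial in the covering number of its reachable belief space. If only the beliefs reachable under an optimal policy have a small cover, the problem is NP-hard. We locate the transition between these two conditions. For a discounted POMDP with $n$ states and nonnegative rewards, consider the beliefs reachable by actions that retain a fraction $\rho$ of the optimal value, together with all reachable beliefs within a small margin of them. Given only a bound on the covering number of this set, our deterministic algorithm runs in time polynomial in that bound. It attains a fraction $1-O(\rho\sqrt n)$ of the optimal value, up to any prescribed additive error. The scale $1/\sqrt n$ is optimal up to a logarithmic factor. No polynomial-time algorithm achieves small constant error for $\rho=n^{-1/2+\eta}$ unless NP = RP, or for $\rho=\omega(\log n/\sqrt n)$ under the randomized Exponential Time Hypothesis. The algorithm uses no heuristic, and it selects its belief points without reading the rewards.

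## 1 Introduction

Point-based algorithms solve a POMDP by computing with a small set of beliefs. Hsu, Lee, and Rong [7] proposed the covering number as a measure of how many beliefs are needed. They proved that planning is polynomial in the covering number of the reachable space $\mathcal R(b_0)$. They also proved that it is NP-hard when only an optimal reachable space $\mathcal R^*(b_0)$ has a small cover, although it is easy once a suitable cover is supplied. The obstacle is therefore *finding* the relevant beliefs.

These results leave a wide gap. The space $\mathcal R(b_0)$ includes the beliefs that follow every possible mistake, however costly. A planner should not need to cover them all, but recognizing a costly mistake is itself a hard planning problem. Can a planner ignore these beliefs without being told which ones they are?

We answer this question using the *$\rho$-optimal reachable space* $\mathcal R_\rho(b_0)$. It contains the beliefs reachable by actions that together retain at least a fraction $\rho$ of the optimal value. At $\rho=0$ it is $\mathcal R(b_0)$, and at $\rho=1$ only optimal actions are allowed. We assume nonnegative rewards, and we cover this space together with the reachable beliefs within a margin $\Delta>0$ of it. With $n$ states, the transition occurs at

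$$\rho\approx 1/\sqrt n .$$

Below this scale, planning is polynomial in the covering number (Theorem 1 and Corollary 1). Slightly above it, planning is intractable under standard complexity assumptions, even if the set has at most $n$ points (Theorem 2). Without the margin, we still obtain a polynomial-time algorithm for $\rho$ of order $1/n$, up to a logarithmic factor (Theorem 3).

The square root has a simple source. Among many successful policies, two must succeed through the same hidden state with probability at least about $1/n$. Their runs can be exchanged at that state. The product of the values of the two spliced policies is then at least about $1/n$, so one of them has value at least about $1/\sqrt n$. Thus there cannot be many unrelated candidates for the optimal reachable space, each of which regards the others as costly mistakes. We turn this argument into an algorithm by carrying it out inside a convex relaxation.

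## 2 Related Works

Approximating POMDP values is hard in general [12]. Practical point-based algorithms choose beliefs by their distance from earlier ones [13] or by bounds on the value function [17, 11].

After [7], the covering number was studied as a measure for both planning and learning [21]. The closest earlier result is that of Zhang, Hsu, and Lee [20], extended in [19]. It bounds the planning time using the covering number of a space reachable under given heuristics, so its strength depends on the heuristics supplied. The spaces considered here are defined by the unknown optimal value function. Other work obtains quasipolynomial algorithms from assumptions on the observations [6, 4]. We make no such assumption.

Our main algorithm borrows an idea from list-decodable regression [9, 15]: a pseudo-distribution that is as spread out as possible must correlate with the true solution. Its relaxation multiplies linear constraints in the manner of Sherali and Adams [16]. The splicing step resembles cut-and-paste arguments in communication complexity. Our hardness proof uses standard fingerprinting and treats an open-loop POMDP as a one-way proof verifier, as in [3].

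## 3 Preliminaries

A POMDP is a tuple $(S,A,O,T,Z,R,\gamma)$ with finite sets of states, actions, and observations, and a discount factor $\gamma\in(0,1)$. All data, including the initial belief $b_0$, are rational and listed explicitly. Let $n=|S|$. Throughout, we assume

$$0\le R(s,a)\le 1-\gamma ,$$

so that all values lie in $[0,1]$. The norm $\|\cdot\|$ is the $l_1$ norm.

For an action $a$ and an observation $o$, define the linear map

$$(M_{a,o}u)(s')=Z(s',a,o)\sum_s T(s,a,s')u(s).$$

After action $a$ at belief $b$, observation $o$ has probability $\|M_{a,o}b\|$. If this is positive, normalizing $M_{a,o}b$ gives a *child* of $b$. The reachable space $\mathcal R(b_0)$ consists of $b_0$ and its descendants. For every real vector $u$, we have $\sum_o\|M_{a,o}u\|\le\|u\|$.

A policy $\pi$ assigns an action to every history. Its $\alpha$-vector $\alpha_\pi\in[0,1]^S$ lists its value from each state. For any nonnegative vector $u$, let $V^*(u)=\max_\pi\alpha_\pi\cdot u$. We write $Q^*(b,a)$ for the optimal action value, $R(b,a)$ for the expected immediate reward, and $v^*(s)=\max_\pi\alpha_\pi(s)$.

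**Lemma 1** *Let $u,u'$ be nonnegative vectors.*

*(a) $|V^*(u)-V^*(u')|\le\|u-u'\|$.*

*(b) $\max_s v^*(s)u(s)\le V^*(u)\le v^*\cdot u$.*

*(c) Under every policy, $\gamma^tV^*(b_t)$ is a supermartingale, where $b_t$ is the belief at time $t$.*

**Proof.** Parts (a) and (b) follow from the definitions and $\alpha_\pi\in[0,1]^S$. Part (c) follows from the Bellman equation and $R\ge0$. $\square$

The *$\delta$-covering number* of a set is the least number of open balls of radius $\delta$ that cover it. A *$\delta$-packing* is a set with pairwise distances at least $\delta$. If a set has $\delta/2$-covering number at most $N$, it contains at most $N$ points of any $\delta$-packing.

## 4 The Near-Optimal Reachable Space and the Complexity of POMDP Planning

We begin by measuring how much value remains available outside a set of beliefs.

**Definition 1** For $G\subseteq\mathcal R(b_0)$, let $t_G$ be the first time at which $b_t\notin G$. The *leakage* of $G$ is

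$$\lambda(G)=\sup_\pi \mathrm E_\pi\big[\gamma^{t_G}V^*(b_{t_G})\big],$$

where runs that never leave $G$ contribute zero. For a margin $\Delta>0$, let $G^\Delta$ be the set of beliefs in $\mathcal R(b_0)$ at distance at most $\Delta$ from some point of $G$.

By Lemma 1(c), applied at the stopping times $t_G$ and $\max(\sigma,t_G)$, every policy and stopping time $\sigma$ satisfy

$$\mathrm E\big[\gamma^\sigma V^*(b_\sigma)\mathbf 1\{b_\sigma\notin G\}\big]\le\lambda(G).\tag{1}$$

**Definition 2** For a history of length $t$, let

$$\Pi_t=\prod_{i<t}\frac{Q^*(b_i,a_i)}{V^*(b_i)},$$

with $0/0=0$. For $\rho\in[0,1]$, the *$\rho$-optimal reachable space* $\mathcal R_\rho(b_0)$ is the set of beliefs reached by possible histories with $\Pi_t\ge\rho$.

**Lemma 2** $\lambda(\mathcal R_\rho(b_0))\le\rho V^*(b_0)$.

**Proof.** Let $X_t=\gamma^tV^*(b_t)/\Pi_t$ if $\Pi_t>0$, and let $X_t=0$ otherwise. In the latter case $V^*(b_t)=0$, so $\gamma^tV^*(b_t)=\Pi_tX_t$ always holds. Since $\gamma\,\mathrm E[V^*(b_{t+1})\mid b_t,a_t]\le Q^*(b_t,a_t)$, the process $X_t$ is a nonnegative supermartingale.

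Let $\sigma$ be the first time with $\Pi_t<\rho$. The belief cannot leave $\mathcal R_\rho(b_0)$ before time $\sigma$. By Lemma 1(c), the expected discounted value on leaving is at most

$$\mathrm E[\gamma^\sigma V^*(b_\sigma)]\le\rho\,\mathrm E[X_\sigma\mathbf 1\{\sigma<\infty\}]\le\rho V^*(b_0).\qquad\square$$

Our main result says that a set with small leakage and a small cover only has to exist. The planner need not know it.

**Theorem 1** *There is a deterministic algorithm that takes a POMDP as in Section 3, rationals $\epsilon,\Delta\in(0,1]$, and an integer $N\ge1$. It runs in time polynomial in the input size, $N$, and $1/\epsilon$, and returns a finite-state controller $\pi$ satisfying*

$$V^\pi(b_0)\ge V^*(b_0)-(\sqrt n+2)\lambda(G)-\epsilon$$

*for every $G\subseteq\mathcal R(b_0)$ such that the $\frac{\epsilon\Delta(1-\gamma)}{48\sqrt n}$-covering number of $G^\Delta$ is at most $N$.*

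**Corollary 1** *If $\mathcal R_\rho(b_0)^\Delta$ has covering number at most $N$ at this radius, then*

$$V^\pi(b_0)\ge\big(1-(\sqrt n+2)\rho\big)V^*(b_0)-\epsilon .$$

The corollary follows from Lemma 2. To prove the theorem, we grow a graph of beliefs. Adding every child in every round would make the graph grow exponentially. We instead add a short list of children, whose length does not depend on the size of the graph. We show that the list contains a new point of $G^\Delta$ whenever the graph is still inadequate.

**The belief graph.** Let $C\subseteq\mathcal R(b_0)$ be a finite $\delta$-packing containing $b_0$. Greedily choose a set $F$ of children of points in $C$, disjoint from $C$, so that $C\cup F$ is a $\delta$-packing and every child is within $\delta$ of it. We call $F$ the *frontier*.

Redirect each edge $(c,a,o)$ to a point of $C\cup F$ within $\delta$ of the child. Edges of probability zero are directed to $b_0$. This gives a finite MDP with transition probabilities $P(c'|c,a)$, in which the points of $F$ are terminal.

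The discounted occupancy measures of this MDP form the polytope $\mathcal X$ of vectors $x\ge0$ satisfying

$$\sum_a x(c,a)=\mathbf 1\{c=b_0\}+\gamma\sum_{c'\in C,\,a}x(c',a)P(c|c',a)\qquad(c\in C).\tag{2}$$

Each vertex of $\mathcal X$ comes from a deterministic stationary policy [14]. Define the reward and the *exit measure* of $x$ by

$$r(x)=\sum_{c,a}x(c,a)R(c,a),\qquad \nu_x(y)=\gamma\sum_{c,a}x(c,a)P(y|c,a)\quad(y\in F).$$

We write $\nu_x(f)=\sum_{y\in F}\nu_x(y)f(y)$ for a function $f$, and $\nu_x(B)$ for the mass of a set $B$. Summing (2) gives $\nu_x(F)\le1$ and $\sum_{c,a}x(c,a)\le1/(1-\gamma)$.

**Lemma 3** *Let $d=\delta/(1-\gamma)$ and $\Delta\in(0,1]$.*

*(a) Every vertex $x$ of $\mathcal X$ gives a finite-state controller with value at least $r(x)-d$.*

*(b) Some $x^*\in\mathcal X$ satisfies $V^*(b_0)\le r(x^*)+\nu_{x^*}(V^*)+d$.*

*(c) For every $G$ and every $x\in\mathcal X$,*

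$$\sum_{y\in F\setminus G^\Delta}\nu_x(y)V^*(y)\le\lambda(G)+2d/\Delta .$$

**Proof.** (a) The controller takes the prescribed action at its current node and follows the redirected edge for the observation received. After reaching $F$, it repeats a fixed action. Let $\alpha_c$ be its $\alpha$-vector at node $c$. Each redirection changes a value by at most $\delta$, so

$$\alpha_c\cdot c\ge R(c,a)+\gamma\sum_{c'\in C}P(c'|c,a)\,\alpha_{c'}\cdot c'-\delta$$

for the prescribed action $a$. Multiply by $x(c,a)$, sum, and use (2).

(b) At each $c\in C$, choose an action $a$ that is optimal in the POMDP. By Lemma 1(a),

$$V^*(c)\le R(c,a)+\gamma\sum_{c'\in C\cup F}P(c'|c,a)V^*(c')+\delta .$$

Sum in the same way, using the occupancy measure $x^*$ of this policy.

(c) By linearity, we may assume that $x$ is a vertex. Run its controller until it reaches $F$. For an observation sequence $h$, let $u_h$ be the true belief multiplied by the true probability of $h$. Let $w_h$ be the current node multiplied by the probability of $h$ in the graph. If $a$ is the next action, then

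$$u_{ho}=M_{a,o}u_h,\qquad \|w_{ho}-M_{a,o}w_h\|\le\delta\|M_{a,o}w_h\|.$$

Let $I_t$ be the sum of $\|u_h-w_h\|$ over sequences of length $t$ that are still in $C$. Let $E_t$ be the same sum over sequences that reach $F$ at time $t$. Then $I_0=0$ and $I_{t+1}+E_{t+1}\le I_t+\delta$. Therefore

$$\sum_{t\ge1}\gamma^tE_t\le\sum_{t\ge1}\gamma^t(I_{t-1}-I_t+\delta)\le d.\tag{3}$$

The quantity to be bounded is $\sum_h\gamma^{|h|}V^*(w_h)$, taken over sequences ending at a point $y\in F\setminus G^\Delta$. Suppose first that $u_h\ne0$ and the true belief $b_h$ lies in $G$. Then $\|y-b_h\|>\Delta$, and

$$\Delta V^*(w_h)\le\|w_h\|\,\|y-b_h\|\le2\|u_h-w_h\|.$$

For all other sequences, use $V^*(w_h)\le V^*(u_h)+\|u_h-w_h\|$. Their terms $\gamma^{|h|}V^*(u_h)$ sum to at most $\lambda(G)$ by (1). Now apply (3). $\square$

**Selecting from the frontier.** The next lemma is the central step. Neither the set $B$ nor the function $V^*$ in its statement is available to the algorithm.

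**Lemma 4** *Let $\kappa\in[0,1]$ be rational, and let $\mu=\lceil\sqrt n\rceil\kappa+\epsilon/4$. From the graph, $\kappa$, $\epsilon$, and $N$, one can compute in polynomial time a list of at most $16nN(N+1)/\epsilon^2$ frontier points with the following property. Suppose that $B\subseteq F$ has at most $N$ points and that*

1. *$\sum_{y\in F\setminus B}\nu_x(y)V^*(y)\le\kappa$ for all $x\in\mathcal X$;*
2. *$\nu_{x^*}(V^*)\ge\mu+\kappa$ for some $x^*\in\mathcal X$.*

*Then the list contains a point of $B$.*

**Proof.** We first express the consequences of condition 1 by linear constraints. Let $\mathcal D$ be the polytope of triples $(v,g,U)\in[0,1]^S\times[0,1]^F\times[0,1]^{C\cup F}$ such that

$$
\begin{aligned}
v(s)y(s)&\le U(y)+g(y) &&(s\in S,\ y\in F),\\
U(c)&\ge\gamma\textstyle\sum_{c'\in C\cup F}P(c'|c,a)U(c') &&(c\in C,\ a\in A),\\
U(b_0)&\le\kappa,\qquad \textstyle\sum_{y\in F} g(y)\le N .
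\end{aligned}
$$

It contains the origin, so it is nonempty. Multiplying the second constraint by $x(c,a)$ and using (2) gives

$$\nu_x(U)\le\kappa\qquad\text{on }\mathcal X\times\mathcal D.\tag{4}$$

Under condition 1, $\mathcal D$ has a point with $v=v^*$. To see this, let $g$ be the indicator of $B$, and let $U=(1-g)V^*$ on $F$. On $C$, let $U$ be the optimal value of the graph MDP with these terminal payoffs and no other rewards. The first constraint holds by Lemma 1(b), and $U(b_0)\le\kappa$ is condition 1.

*The relaxation.* Consider the vector space spanned by the products $fh$, where $f$ is affine in $x$ and $h$ is affine in $(v,g,U)$. Call a linear functional $\tilde{\mathrm E}$ on this space a *pseudo-expectation* if $\tilde{\mathrm E}[1]=1$ and

$$\tilde{\mathrm E}[fh]\ge0\quad\text{whenever }f\ge0\text{ on }\mathcal X\text{ and }h\ge0\text{ on }\mathcal D.\tag{5}$$

By Farkas' lemma, it suffices to impose (5) when each factor is either $1$ or the slack of a defining inequality, counting an equation as two inequalities. Thus pseudo-expectations are described by polynomially many variables and linear constraints. Evaluation at any point of $\mathcal X\times\mathcal D$ is a pseudo-expectation.

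Let $m_x(s)=\sum_{z\in F}\nu_x(z)z(s)$. The algorithm solves the following program over pseudo-expectations $\tilde{\mathrm E}$ and vectors $q\in\mathbb R^S$:

$$\text{minimize }\sum_sq(s)^2\quad\text{subject to}\quad 0\le q(s)\le\tilde{\mathrm E}[m_x(s)v(s)],\quad\sum_sq(s)=\mu .\tag{6}$$

A rational convex quadratic program can be solved exactly in polynomial time [10]. If (6) is infeasible, the list is empty. Otherwise, take an optimal solution and set

$$\operatorname{score}(y)=\tilde{\mathrm E}[\nu_x(y)+g(y)].$$

List every $y$ whose score is at least $\epsilon^2/(16nN)$. By (5), the scores are nonnegative and sum to at most $N+1$. This bounds the length of the list.

*A lower bound.* Now assume conditions 1 and 2, and write $\nu^*=\nu_{x^*}$. For $y\in B$, let $\alpha_y$ be the $\alpha$-vector of a policy that is optimal at $y$. Define

$$p(s)=\sum_{y\in B}\nu^*(y)\alpha_y(s)y(s).$$

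The two conditions give $\|p\|\ge\mu$. Also $p(s)\le m_{x^*}(s)v^*(s)$. Hence $q'=\mu p/\|p\|$ is feasible for (6), together with evaluation at $x^*$ and the point of $\mathcal D$ constructed above.

The optimal $q$ has minimum Euclidean norm in a convex set containing $q'$. Thus $q'\cdot q\ge q\cdot q\ge\mu^2/n$, and so

$$\Phi:=\sum_sp(s)\,\tilde{\mathrm E}[m_x(s)v(s)]\ \ge\ \frac{\mu^2}{n}\ \ge\ \kappa^2+\frac{\epsilon^2}{16n}.\tag{7}$$

*An upper bound.* In $\Phi$, the vector $\alpha_y$ is paired with $y$, and $v$ is paired with $z$. We exchange these pairings, which is the splicing step:

$$
\begin{aligned}
\Phi&=\sum_{y\in B}\sum_{z\in F}\sum_s\nu^*(y)\,\alpha_y(s)z(s)\;\tilde{\mathrm E}\big[\nu_x(z)\,v(s)y(s)\big]\\
&\le\sum_{y\in B}\sum_{z\in F}\nu^*(y)\,(\alpha_y\cdot z)\;\tilde{\mathrm E}\big[\nu_x(z)\,(U(y)+g(y))\big]\\
&\le\tilde{\mathrm E}\Big[\nu_x(V^*)\sum_{y\in B}\nu^*(y)(U(y)+g(y))\Big]\\
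&\le\tilde{\mathrm E}\Big[\nu_x(V^*)\Big(\kappa+\sum_{y\in B}g(y)\Big)\Big].
\end{aligned}
$$

Each inequality is an application of (5). The first uses the first constraint of $\mathcal D$. The second uses $\alpha_y\cdot z\le V^*(z)$. The third uses (4) at $x^*$ and $\nu^*(y)\le1$.

On $\mathcal X$ we have both $\nu_x(V^*)\le\kappa+\nu_x(B)$ and $\nu_x(V^*)\le1$. Applying (5) once more gives

$$\Phi\le\kappa^2+\kappa\,\tilde{\mathrm E}[\nu_x(B)]+\sum_{y\in B}\tilde{\mathrm E}[g(y)]\le\kappa^2+\sum_{y\in B}\operatorname{score}(y).$$

By (7), the scores in $B$ sum to at least $\epsilon^2/(16n)$. Since $|B|\le N$, some point of $B$ is listed. $\square$

**Proof of Theorem 1.** Set

$$k=\lceil\sqrt n\rceil,\qquad\xi=\frac{\epsilon}{8(k+1)},\qquad\delta=\xi\Delta(1-\gamma).$$

For each multiple $\kappa$ of $\xi$ in $[0,1]$, start from $C=\{b_0\}$ and perform $N+1$ rounds. In each round, build the graph, find a vertex of $\mathcal X$ maximizing $r(x)$, and add the list from Lemma 4 to $C$. Return the controller with the largest $r(x)$ over all runs and rounds.

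The set $C$ remains a $\delta$-packing and has $O(nN^3/\epsilon^2)$ points. Each belief used results from at most $N+1$ updates of $b_0$, so it has polynomial bit length. The running time is therefore polynomial.

Fix a set $G$ as in the theorem. Since $k+1\le3\sqrt n$, the radius in the statement is at most $\delta/2$. Hence $G^\Delta$ contains at most $N$ points of any $\delta$-packing.

Let $\kappa$ be the least multiple of $\xi$ that is at least $\lambda(G)+2\xi$, so that $\kappa\le\lambda(G)+3\xi$. If $\kappa>1$, the claimed lower bound on $V^\pi(b_0)$ is negative. Otherwise, consider the run with this $\kappa$. By Lemma 3(c), condition 1 of Lemma 4 holds in every round with $B=F\cap G^\Delta$.

If condition 2 also held in every round, we would add $N+1$ distinct points of $G^\Delta$ to the packing, which is impossible. So in some round, $\nu_x(V^*)<\mu+\kappa$ for all $x\in\mathcal X$. By Lemma 3(a) and (b), the error of the returned controller is at most

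$$\mu+\kappa+2d\le(k+1)(\lambda(G)+3\xi)+\epsilon/4+2\xi\le(\sqrt n+2)\lambda(G)+\epsilon.\qquad\square$$

The program (6) does not involve $R$. The same belief graphs therefore serve every reward function for which the hypothesis of Theorem 1 holds.

We next show that the scale $1/\sqrt n$ cannot be substantially improved. For a function $\rho(n)\in[0,1]$, let VALUE($\rho$) be the following problem: estimate $V^*(b_0)$ to within $1/8$, given the promise that $\mathcal R_{\rho(n)}(b_0)^\Delta$ has at most $n$ points for $\Delta=1$.

The *randomized Exponential Time Hypothesis* (ETH) asserts that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $\ell$ variables in time $O(2^{c\ell})$.

**Theorem 2** *VALUE($\rho$) is solvable in deterministic polynomial time if $\rho(n)\le1/(48\sqrt n)$. It has no randomized polynomial-time algorithm in either of the following cases, even with eight actions and one observation:*

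*(a) $\rho(n)=n^{-1/2+\eta}$ for a constant $\eta\in(0,1/2]$, assuming NP $\ne$ RP;*

*(b) $\rho(n)\sqrt n/\log n\to\infty$, assuming the randomized ETH.*

**Proof.** For the first claim, apply Corollary 1 with $N=n$ and $\epsilon=1/16$, and evaluate the controller by solving a linear system.

For hardness, we reduce from Unique 3-SAT, in which the formula has at most one satisfying assignment. A randomized polynomial-time algorithm for this problem implies NP = RP [18]. If it can be solved in randomized time $2^{O(\beta L)}$ for every $\beta>0$, where $L$ is the number of clauses, then the randomized ETH fails [2, 8].

Take a formula with $L\ge3$ clauses and a prime $p\ge17$. A *word* $w=(w_1,\dots,w_L)$, with $w_j\in\{0,1\}^3$, assigns a bit to every occurrence of a variable. Define a vector $e(w)$ over $\mathbb F_p$ with two kinds of coordinates:

- for each clause, the indicator that it is violated;
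- for each pair of consecutive occurrences of a variable, the difference of their bits.

We can write $e(w)=\sum_je_j(w_j)$. Moreover, $e(w)=0$ exactly when $w$ is the word $w^*$ describing the satisfying assignment, if there is one.

Choose $K=9Lp$ independent uniformly random linear forms $f_1,\dots,f_K$. If $e(w)\ne0$, the number of indices with $f_i(e(w))=0$ is binomial with mean $9L$. It exceeds $18L$ with probability at most $\exp(-3L)$ by the Chernoff bound. Thus, with probability at least $1-8^L\exp(-3L)>0.9$,

$$\text{at most a fraction }2/p\text{ of the forms vanish on any nonzero }e(w).\tag{8}$$

Assume that (8) holds. The POMDP has states *start*, *goal*, *dead*, and $(j,i,z)$ for $0\le j\le L$, $1\le i\le K$, and $z\in\mathbb F_p$. We call $j$ the *layer*. The initial state is *start*, and the actions are the elements of $\{0,1\}^3$.

- At *start*, one action *enters* the state $(0,i,0)$, with $i$ uniformly random. Every other action moves to *goal* with probability $1/8$ and to *dead* otherwise.
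- For $1\le j\le L$, action $a$ moves $(j-1,i,z)$ to $(j,i,z+f_i(e_j(a)))$.
- Every action moves $(L,i,z)$ to *goal* if $z=0$ and to *dead* otherwise.

The states *goal* and *dead* are absorbing. The reward is $1-\gamma$ at *goal* and zero elsewhere. Let $\gamma=1-1/(2L+4)$, so that $\gamma^{L+2}\ge1/2$.

If the formula is satisfiable, then $V^*(b_0)\ge1/2$. Otherwise $V^*(b_0)\le1/8$. An estimate within $1/8$ distinguishes the two cases. In both cases, $V^*(b_0)\ge1/16$.

We verify the promise for every $\rho>32/p$. For a history that enters and ends in a layer, the product $\Pi_t$ telescopes to $\gamma^tV^*(b_t)/V^*(b_0)$. Unless its actions after entering form a prefix of $w^*$, this is at most $32/p$. Hence each layer contains at most one belief of $\mathcal R_\rho(b_0)$.

The margin adds no belief in a layer. Beliefs in different layers have disjoint supports, as do a layer belief and a belief outside the layers. Within one layer, take any other prefix and complete it by the suffix of $w^*$. By (8), the two prefixes give the same $z$ for at most a fraction $2/p$ of the indices $i$. Their beliefs are therefore at distance at least $2-4/p>1$.

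Outside the layers, there are at most $K+3$ reachable beliefs. The set in the promise thus has at most $K+L+4\le n$ points, where $n=9L(L+1)p^2+3$. Since $\sqrt n\le3p(L+1)$, the promise holds whenever

$$\rho\sqrt n\ge100(L+1).\tag{9}$$

For (a), choose a polynomially bounded prime $p\ge(100(L+1))^{1/\eta}$. For (b), fix any $\beta>0$ and choose $p=\Theta(2^{\beta L})$. Then (9) holds for large $L$, and an algorithm polynomial in $n$ takes time $2^{O(\beta L)}$. $\square$

The margin in Theorem 1 absorbs the drift caused by merging nearby beliefs. We can remove it at the cost of a larger factor in front of the leakage. The algorithm below is a trial-based search in the style of [17], with an additional upper bound derived from visit counts.

**Theorem 3** *Suppose that some $G\subseteq\mathcal R(b_0)$ has $\lambda(G)\le\kappa$ and $\frac{\epsilon(1-\gamma)}{40}$-covering number at most $N$. Given $\kappa$, $N\ge 1$, and $\epsilon\in(0,1/2]$, a randomized algorithm returns a policy $\pi$ with*

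$$\mathrm E[V^\pi(b_0)]\ge V^*(b_0)-O\big(n\kappa\log(nN/\epsilon)\big)-\epsilon .$$

*Its expected running time is polynomial in the input size, $N$, $1/\epsilon$, and $1/(1-\gamma)$.*

**Proof.** Let $\delta=\epsilon(1-\gamma)/20$. We run $J$ trials and maintain a $\delta$-packing $C$, initially empty. Put $\beta=N+2\kappa J+\lceil\ln(4/\epsilon)\rceil$. Before each trial, let

$$m=\sum_{c\in C}c,\qquad \bar v(s)=\min\{1,\beta/m(s)\},$$

with $\bar v(s)=1$ if $m(s)=0$. For a function $U:C\to[0,1]$ and a belief $b$, define

$$\hat V(b)=\min\Big\{\bar v\cdot b,\ \min_{c\in C}\big(U(c)+\|b-c\|\big)\Big\}.$$

Extend $\hat V$ homogeneously to nonnegative vectors, and let $\hat Q(b,a)=R(b,a)+\gamma\sum_o\hat V(M_{a,o}b)$. On beliefs, $\hat V$ is 1-Lipschitz with values in $[0,1]$. Its extension is therefore 3-Lipschitz, and so is $\hat Q(\cdot,a)$.

Starting from $U=1$, iterate the $\gamma$-contraction $U(c)\leftarrow\max_a\hat Q(c,a)$ until its residual is at most $\delta$. If $\bar v\ge v^*$, then Lemma 1 shows that $\hat V\ge V^*$ throughout.

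The trial's policy $\pi_j$ tracks the exact belief $b$. While some $c\in C$ is at distance less than $\delta$ from $b$, it takes an action $a$ maximizing $\hat Q(c,a)$. This gives

$$\hat V(b)\le U(c)+\delta\le\hat Q(c,a)+2\delta\le\hat Q(b,a)+5\delta.\tag{10}$$

Once no such $c$ exists, it repeats a fixed action.

Simulate $\pi_j$, stopping with probability $1-\gamma$ before each action. If the simulation reaches a belief at distance at least $\delta$ from all of $C$, call it $y_j$, add it to $C$, and end the trial. Otherwise let $y_j=0$. Write $\bar v_j$ for the vector used in trial $j$. If $\bar v_j\ge v^*$, iterating (10) gives

$$V^*(b_0)-V^{\pi_j}(b_0)\le\epsilon/4+\mathrm E[\bar v_j\cdot y_j\mid\text{earlier trials}].\tag{11}$$

By (1), the variables $X_j=V^*(y_j)\mathbf 1\{y_j\notin G\}\in[0,1]$ have conditional means at most $\kappa$. Thus $\mathrm E\exp(\sum_jX_j)\le\exp(2\kappa J)$. At most $N$ of the $y_j$ lie in $G$. By Markov's inequality, $\sum_jV^*(y_j)\le\beta$ with probability at least $1-\epsilon/4$. On this event, Lemma 1(b) gives $v^*(s)m(s)\le\beta$, so $\bar v_j\ge v^*$ in every trial.

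Finally, $\bar v(s)\le2\beta/(1+m(s))$, and $t\le2\ln(1+t)$ on $[0,1]$. Summing the increments of $\ln(1+m(s))$ for each state yields

$$\sum_j\bar v_j\cdot y_j\le4n\beta\ln(1+J).$$

Return $\pi_j$ for a uniformly random $j$. By (11), its expected error is at most $\epsilon/2+4n\beta\ln(1+J)/J$. A suitable $J$, polynomial in $n$, $N$, and $1/\epsilon$, makes this at most $\epsilon+8n\kappa\ln(1+J)$. $\square$

By Lemma 2, Theorem 3 applies to $\mathcal R_\rho(b_0)$ itself with $\kappa=\rho$. The hardness results of Theorem 2 also apply without the margin, since dropping it weakens the promise.

## 5 Bounding the Leakage

Theorem 1 applies to any set with small leakage. We describe two other sources of such sets and then examine the effect of fully observed variables.

### 5.1 Unlikely Beliefs and Low-Value Beliefs

**Proposition 1** *Suppose that $\mathrm E_\pi[\gamma^{t_{G_0}}]\le\zeta$ for every policy $\pi$. Then $G=\{b\in G_0:V^*(b)>\theta\}$ has leakage at most $\zeta+\theta$ for every $\theta\ge0$.*

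**Proof.** The first belief outside $G$ either lies outside $G_0$ or has value at most $\theta$. These cases contribute at most $\zeta$ and $\theta$, respectively. $\square$

The saving can be exponential. Consider a blind robot that starts in a known cell among $\ell>4$ cells, where $\ell$ is even. Its precise moves are permutations that generate the symmetric group. The cells are split into two halves, and a careless move scatters the robot uniformly over its current half. The robot may try once to dock. It succeeds only at a target cell, and the outcome is observed and absorbing. Only success is rewarded.

The reachable space contains the uniform distribution on every set of $\ell/2$ cells, so its $1/4$-covering number is $2^{\Omega(\ell)}$. However, no move increases the largest entry of a belief. After a careless move, the value is therefore at most $2/\ell$. The reachable point masses form a set $G$ with at most $\ell+2$ points, $G^1=G$, and $\lambda(G)\le2/\ell$.

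### 5.2 Fully Observed State Variables

Fully observed variables partition $S$ into blocks such that every reachable belief is supported in one block. For sets defined by a value threshold, the block size $m$ replaces $n$, and no margin is needed. We can also determine the cost beyond the polynomial range, up to a logarithmic factor in the exponent.

**Proposition 2** *Suppose that such a partition is given, with blocks of size at most $m$. Let $0<\rho\le1/5$ and $0<\epsilon\le 1$. Let $N$ be a given bound on the $\frac{\epsilon(1-\gamma)}4$-covering number of*

$$G=\{b\in\mathcal R(b_0):V^*(b)>\rho\epsilon\}.$$

*A controller with error at most $2\epsilon$ can be found in time polynomial in the input size, $N$, and $\rho^{-\lceil22\rho^2m\rceil}$.*

*Under the randomized ETH, there is a constant $c>0$ such that, for $\epsilon=1/16$ and each fixed $\rho$, this cannot be done in time $2^{c\rho^2m}$ times a polynomial in the input size and $N$.*

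**Proof.** Grow the belief graph with $\delta=\epsilon(1-\gamma)/2$. In place of Lemma 4, we combine a tensor-power argument from convex geometry [1] with the exchange method for experimental designs [5].

Let $k=\lceil22\rho^2m\rceil\le m$. Within one block, map each frontier belief $y$ to the vector $\phi(y)$ of its degree-$k$ monomials. These vectors span a space of dimension $D\le(2e m/k)^k$, so $4D\le\rho^{-2k}$. We work in this span.

Maintain a spanning multiset of $2D$ of the vectors, and let $\Sigma$ be the sum of their outer products. The *leverage* of a vector $\phi$ is $\phi^\top\Sigma^{-1}\phi$. If some frontier vector has leverage greater than 2, add it. This multiplies $\det\Sigma$ by more than 3. The members' new leverages sum to $D$, so we can remove one of leverage less than $1/2$, losing a factor of less than 2. The determinant has polynomial bit length, so the process stops after polynomially many exchanges.

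For any $\alpha$, the quantity $(\alpha\cdot y)^k$ is linear in $\phi(y)$. At termination, the Cauchy–Schwarz inequality gives

$$(\alpha\cdot y)^{2k}\le4D\max_{z\text{ selected}}(\alpha\cdot z)^{2k}.$$

Taking $\alpha$ optimal at $y$ shows that some selected $z$ has $V^*(z)\ge\rho V^*(y)$.

Add the selected points of every block to $C$. Whenever some frontier belief has value greater than $\epsilon$, this adds a point of $G$. In one of the first $N+1$ rounds, every frontier belief therefore has value at most $\epsilon$. Lemma 3(a) and (b) bound the error of the best controller found by $2\epsilon$.

For the lower bound, use the POMDP of Theorem 2 with a prime $p\in(32/\rho,64/\rho]$. Its blocks are the layers and the set of three remaining states. Thus $m=9Lp^2$ and $\rho^2m=O(L)$, with an absolute constant. A layer belief that does not come from a prefix of $w^*$ has value at most $2/p<\rho\epsilon$, so $|G|\le n$. Evaluating a controller with error at most $1/8$ decides satisfiability. $\square$

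## 6 Conclusion

For POMDPs with nonnegative rewards, efficient planning requires neither a small reachable space nor advice about the optimal one. A small cover of the $\rho$-optimal reachable space and its margin suffices when $\rho$ is a small multiple of $1/\sqrt n$. Under the randomized ETH, this scale is optimal up to a logarithmic factor.

The gain over covering $\mathcal R(b_0)$ is greatest when mistakes are costly. If every mistake can be repaired cheaply, the two spaces may be similar. Our algorithms take the covering bound as a promise and do not certify it, and we have not evaluated their practical speed.

One question remains open. Without the margin, Theorems 2 and 3 place the transition between roughly $1/n$ and $1/\sqrt n$, and we do not know where in this range it lies.
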